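# Memory-constrained Optimality of Doubly Robust Learning for Treatment Effect Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The doubly robust estimator of the average treatment effect is minimax optimal when the nuisance functions are known only through black-box estimates. When they are also known to be smooth, higher-order estimators do better. Those estimators compare observations with one another, whereas the doubly robust estimator is a running average. We ask whether smoothness helps at all when the sample cannot be stored.

We prove a lower bound for estimators that have free access to the black boxes, keep $S$ bits of memory and make $p$ passes over the data. It covers all Hölder exponents and a full range of black-box accuracies. A new estimator matches it up to logarithmic factors, except when the smoothness is low, the propensity score is the rougher nuisance, and $pS$ is large. The bounds give an explicit threshold for $pS$ below which doubly robust learning is optimal. In particular, if the black boxes attain the usual nonparametric rates, then polylogarithmic memory and passes can improve on the doubly robust estimator by at most a polylogarithmic factor.

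## 1 Introduction

Let $D$ be a binary treatment, $Y$ an outcome and $X\in\mathbb R^K$ a vector of covariates. Under ignorability and overlap, the average treatment effect (ATE) is
$$\theta=\mathbb E[g(1,X)-g(0,X)],\qquad g(d,x)=\mathbb E[Y\mid D=d,X=x].$$
Let $m(x)=\mathbb E[D\mid X=x]$ be the propensity score. Suppose that black-box estimates $\hat g$ and $\hat m$ have squared $L^2$ errors at most $e$ and $f$. On $n$ fresh observations, the doubly robust estimator (Robins et al., 1994)
$$\hat\theta_{\rm DR}=\frac1n\sum_{i=1}^n\Big[\hat g(1,X_i)-\hat g(0,X_i)+\frac{D_i-\hat m(X_i)}{\hat m(X_i)(1-\hat m(X_i))}\big(Y_i-\hat g(D_i,X_i)\big)\Big]$$
has mean squared error $O(ef+1/n)$.

Jin and Syrgkanis (2025) showed that this rate is optimal in the structure-agnostic framework of Balakrishnan et al. (2023), so any improvement has to use structure. Smoothness is enough for this purpose. If $m$ and $g$ are Hölder of orders $\alpha$ and $\beta$, and the design is sufficiently regular, then higher-order estimators attain the minimax rate $n^{-4(\alpha+\beta)/(2\alpha+2\beta+K)}+1/n$ (Robins et al., 2008, 2009, 2017).

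Jin and Syrgkanis remark that such estimators are awkward to use. One difference can be made precise: $\hat\theta_{\rm DR}$ needs one pass and $O(\log n)$ bits of memory, while higher-order estimators are $U$-statistics of the stored sample. This suggests a question.

> *Among estimators with little memory, is doubly robust learning optimal even when the structure is known?*

We show that it is, once the black boxes are accurate enough, and we determine how much memory it takes to do better. The relevant resource is the *budget* $B=pS$, the number of passes times the number of bits. If the black boxes attain the minimax regression rates, then every estimator has risk
$$\Omega\Big(\frac{ef}{B\log^6 n}+\frac1n\Big).$$
This covers any correction to $\hat\theta_{\rm DR}$ that has few parameters and is fitted by a few sweeps through the data.

As an example of the full tradeoff, take $\alpha=\beta=s$ and $e=f=n^{-2s/(2s+K)}$. Up to logarithmic factors, the minimax risk is
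$$\min\Big\{(n\sqrt B)^{-\frac{4s}{2s+K}},\ (nB)^{-\frac{4s}{4s+K}}\Big\}+\frac1n .\tag{1}$$
This is the doubly robust rate at $B=1$ and the higher-order rate at $B=n$.

Several recent works refine the structure-agnostic model. Bonvini et al. (2024) add smoothness of regressions on the black-box outputs. Gu et al. (2026), Gu (2026) and Hu and Simchi-Levi (2026) separate a learner's approximation error from its stochastic error. Liu et al. (2026) study admissibility. None of them restricts memory.

The closest published memory bounds that we know concern distribution testing. Diakonikolas et al. (2019) prove one-pass lower bounds for uniformity testing. Canonne and Yang (2024) give two testers whose dependence on memory corresponds to the two branches of (1).

### 1.1 Technical contributions

In uniformity testing, a random perturbation is compared with a single null distribution. Here the two nuisances are perturbed with different amplitudes, and the larger perturbation may be easy to detect. We therefore compare two mixtures that share the same hidden signs. We differentiate in the smaller amplitude and split the score over dyadic intervals of time. This leaves one two-party problem per interval, for any number of passes. A similar use of time intervals appears in data-structure lower bounds (Pătraşcu and Demaine, 2006).

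The two-party inequality is Lemma 4. It is a second-moment analogue of the bound of Hadar et al. (2019) on estimating correlations, and of the sparse version of Liu (2023). We prove it directly, using two Cholesky factorizations taken in opposite orders. Our hypotheses adapt the asymmetric perturbations of Jin and Syrgkanis.

For the upper bound, we expand the bias of $\hat\theta_{\rm DR}$ in the weighted projections of Robins et al. (2008). We estimate each resolution level on randomly chosen cubes, as in multilevel Monte Carlo (Giles, 2008). The black-box errors are controlled only in $L^2$, so they can concentrate on a few cubes. We handle this by letting the data decide how long each cube is watched.

### 1.2 Notation

We write $\|\cdot\|$ for the norm of $L^2([0,1]^K)$ and $\|\cdot\|_{C^s}$ for the Hölder norm with $\lceil s\rceil-1$ derivatives. Constants depend only on the parameters $K,\alpha,\beta,c,R$ introduced below, and $n$ is taken larger than such a constant. The symbol $\lesssim$ hides a constant, and $\lessapprox$ also hides a constant power of $\log n$.

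## 2 Memory-constrained estimation of the average treatment effect

As in Jin and Syrgkanis (2025), $X$ is uniform on $[0,1]^K$, the outcome is binary, and the black boxes are given. They may depend on $n$. Fix $\alpha,\beta,R>0$ and $c\in(0,1/2)$.

**Assumption 1.** For $d=0,1$, the functions $\hat m$ and $\hat g(d,\cdot)$ take values in $[c,1-c]$, with $\|\hat m\|_{C^\alpha}\le R$ and $\|\hat g(d,\cdot)\|_{C^\beta}\le R$.

For $1/n\le e\le1$ and $0<f\le 1$, let $\mathcal F_{e,f}$ be the set of pairs $(m,g)$ such that $c/2\le m\le1-c/2$, $0\le g\le1$, and, for $d=0,1$,
$$\|m-\hat m\|^2\le f,\quad \|g(d,\cdot)-\hat g(d,\cdot)\|^2\le e,\quad \|m\|_{C^\alpha}\le 2R,\quad \|g(d,\cdot)\|_{C^\beta}\le2R .$$

A *$(p,S)$-estimator* reads the i.i.d. observations $Z_i=(X_i,D_i,Y_i)$, $i=1,\dots,n$, in this order, $p$ times. It keeps a state in $\{0,1\}^S$. Each new state is a measurable function of the old state, the current observation, the step number and a random seed independent of the data. The output is a function of the final state and the seed.

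All these functions may depend on $\hat m$, $\hat g$ and the parameters. Thus neither computation nor storage of the black boxes is charged. Define
$$\mathfrak M_{n,p,S}=\inf_{(p,S)\text{-estimators }\hat\theta}\ \sup_{\mathcal F_{e,f}}\ \mathbb E(\hat\theta-\theta)^2 .$$
Throughout, $S\ge\log n$ and $B=pS\le n$.

The worst-case risk of $\hat\theta_{\rm DR}$ over $\mathcal F_{e,f}$ is of order $ef+1/n$. To see that the term $ef$ occurs, take $m=\hat m(1+c_1\sqrt f)$ and $g(1,\cdot)=\hat g(1,\cdot)+c_1\sqrt e$ with a small constant $c_1$.

## 3 Main results

For a resolution $M\ge1$, put
$$e(M)=\min\{e,M^{-2\beta/K}\},\qquad f(M)=\min\{f,M^{-2\alpha/K}\},$$
$$\nu(M)=\frac{M}{nB}\Big(e(M)+f(M)+\min\Big\{1,\frac Mn\Big\}\Big).$$
The product $e(M)f(M)$ is the order of the squared bias that can occur at resolution $M$. The quantity $\nu(M)$ is the variance incurred in removing it with budget $B$. Our rate is
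$$r=\sup_{M\ge1}\ \min\{e(M)f(M),\ \nu(M)\}.\tag{2}$$

**Theorem 1.** Under Assumption 1,
$$\mathfrak M_{n,p,S}\gtrsim \frac{r}{\log^6n}+\frac1n .$$

**Theorem 2.** Let $\gamma=\min\{1,\alpha/\beta\}$ and $\sigma=\min\{1,\ \gamma+2(1+\gamma)(\alpha+\beta)/K\}$. Under Assumption 1, there is a constant $C$ such that, whenever $S\ge\log^Cn$ and $B\le n^\sigma$,
$$\mathfrak M_{n,p,S}\lessapprox r+\frac1n .$$

**Remark.** We have $\sigma=1$ if $\alpha\ge\beta$ or $\alpha+\beta\ge K/2$. In these cases the bounds match for all budgets up to $n$. When $\sigma<1$, we do not determine the minimax risk for $n^\sigma<B\le n$, although Theorem 1 still holds there.

The theorems locate the budget at which doubly robust learning stops being optimal. Define
$$M_*=\min\{e^{-K/(2\beta)},f^{-K/(2\alpha)}\},\qquad B_*=\frac{M_*}{n\,ef}\Big(e+f+\min\Big\{1,\frac{M_*}n\Big\}\Big).$$

**Corollary 3.** Under Assumption 1, the following hold.

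1. $\mathfrak M_{n,p,S}\gtrsim ef\min\{1,B_*/B\}\log^{-6}n+1/n$.
2. If $e\le n^{-2\beta/(2\beta+K)}$ and $f\le n^{-2\alpha/(2\alpha+K)}$, then $B_*\ge1$.
3. Fix $\delta>0$. Under the conditions of Theorem 2, suppose that $B\ge n^\delta B_*$ and $ef\ge n^{\delta-1}$. Then $\mathfrak M_{n,p,S}\lessapprox n^{-\delta'}ef$ for some $\delta'>0$ that depends only on $\delta,\alpha,\beta,K$.

*Proof.* For part 1, take $M=M_*$ in (2), where $e(M_*)f(M_*)=ef$ and $\nu(M_*)=efB_*/B$.

The hypotheses of part 2 give $M_*\ge n\min\{e,f\}$, and hence $B_*\ge1$.

For part 3, if $M\le n^{\delta/4}M_*$ then $\nu(M)\le n^{\delta/2}\nu(M_*)\le n^{-\delta/2}ef$. For larger $M$, we have $e(M)f(M)\le n^{-\delta\min\{\alpha,\beta\}/(2K)}ef$. ∎

**Remark.** In the setting of (1), the supremum in (2) is attained at some $M\ge M_*=ne$. In that range, the expression being maximized is of order $\min\{M^{-4s/K},M^2/(n^2B),M/(nB)\}$. Maximizing it gives (1).

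## 4 Proof of Theorem 1

We first prove a general testing bound and then apply it to perturbations of the black boxes. The proof of Lemma 4 is in Appendix A, and that of Theorem 2 is in Appendix B.

### 4.1 Preliminaries

**Lemma 4.** Let $U_1,\dots,U_M,V_1,\dots,V_M$ be independent and centered. Suppose that each is nonzero with probability at most $\pi\in[1/(2M),1]$, and that $\mathbb E\exp|U_j|,\ \mathbb E\exp|V_j|\le C_0$. Let $W$ be a discrete random variable with entropy at most $H$, where $H\ge1$. Suppose that the vectors $U$ and $V$ are independent given $W$. Then
$$\mathbb E\big\langle U,\mathbb E[V\mid W]\big\rangle^2\le C\pi H\log^4(2M),$$
where $C$ depends only on $C_0$.

### 4.2 Testing two mixtures with limited memory

Let $P$ be a probability measure on a space divided into $M\le n^2$ cells of mass $1/M$. Write $j(z)$ for the cell containing $z$, and put $N=n/M$. Let $u$ and $v$ have $P$-mean zero on each cell, with $|u|\le\rho$, $|v|\le\tau$ and $0<\tau\le\rho\le1/8$. For $\lambda\in\{\pm1\}^M$ and $t\in[0,1]$, define
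$$dP_{\lambda,t}(z)=\big(1+\lambda_{j(z)}(u(z)+tv(z))\big)\,dP(z).$$

**Proposition 5.** Draw $\lambda$ uniformly, and then draw $n$ observations from $P_{\lambda,t}$. Let $\mu_t$ be the law of the output of a $(p,S)$-estimator. Then
$$\mathrm{TV}(\mu_0,\mu_1)\le C\tau\log^3 n\,\sqrt{BN\min\{1,\rho^2(N+1)\}}+2\exp(-n/4).$$

*Proof.* We may fix the random seed.

**Step 1: Poissonization.** Replace the sample by a Poisson process on the time interval $[0,1)$, with rate $2n$ and marks drawn from $P_{\lambda,t}$. In each pass, the estimator reads the first $n$ points in time order. This requires a counter, so there are now at most $(n+1)2^S$ states. The process has fewer than $n$ points with probability at most $\exp(-n/4)$.

Fix an event $\mathcal A$ determined by the final state, and let $F(t)$ be its probability. It suffices to bound $|F'(t_0)|$ for every $t_0\in[0,1]$.

Put $w=u+t_0v$. Given $\lambda$, the process is the superposition of independent Poisson processes $\xi$ and $\eta$, whose intensities per unit time are
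$$n(1+2\lambda_jw)\,dP\qquad\text{and}\qquad n\big(1+2(t-t_0)\lambda_jv\big)\,dP .$$
All expectations below are taken at $t=t_0$. There, $\eta$ is independent of $(\lambda,\xi)$.

For a time interval $I$, let $\xi_I$ and $\eta_I$ be the restrictions to $I$. Let $V^I_j$ be the sum of $v$ over the points of $\eta_I$ in cell $j$. The likelihood ratio of $t$ against $t_0$ is $\prod_{z\in\eta}(1+2(t-t_0)\lambda_{j(z)}v(z))$. The number of points has all exponential moments, so we can differentiate under the expectation:
$$F'(t_0)=2\,\mathbb E\big[\mathbf 1_{\mathcal A}\langle\lambda,V^{[0,1)}\rangle\big].$$

**Step 2: splitting the score.** Let $\Lambda^I=\mathbb E[\lambda\mid\xi_I]$. By Bayes' rule, $\Lambda^I_j=\tanh L^I_j$, where $L^I_j$ is the sum of $\operatorname{artanh}(2w)$ over the points of $\xi_I$ in cell $j$. Since $\mathcal A$ is determined by $(\xi,\eta)$, we may replace $\lambda$ by $\Lambda^{[0,1)}$ in the formula for $F'(t_0)$.

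Let $\mathcal D_\ell$ be the set of dyadic intervals of length $2^{-\ell}$. For a dyadic interval $I$ with sibling $I'$, put $U^I=\Lambda^{I\cup I'}-\Lambda^I$. With $\ell_0=\lceil\log_2n\rceil$, telescoping gives
$$\langle\Lambda^{[0,1)},V^{[0,1)}\rangle=\sum_{\ell=1}^{\ell_0}\sum_{I\in\mathcal D_\ell}\langle U^I,V^I\rangle+\sum_{I\in\mathcal D_{\ell_0}}\langle\Lambda^I,V^I\rangle.\tag{3}$$

Write $x=N|I|$ for the expected number of points of $\xi_I$, or of $\eta_I$, in one cell. We have $x\ge1/(2M)$ at every level, and $x\le1/M$ at level $\ell_0$.

Since $|\operatorname{artanh}(2w)|\le6\rho$, we have $\mathbb E(\Lambda_j^I)^2\lesssim\rho^2x$ at level $\ell_0$. The $V_j^I$ at that level are independent and centered, with variance at most $\tau^2x$. The last sum in (3) therefore has second moment at most
$$C\,2^{\ell_0}M\rho^2\tau^2x^2\le C\rho^2\tau^2N.\tag{4}$$

**Step 3: reduction to one interval.** Fix $\ell$ and $I\in\mathcal D_\ell$. Let $W_I$ list the states at the two endpoints of $I$ in all $p$ passes. It takes at most $\exp(CB)$ values.

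Given $\xi_I$, the event that $W_I$ takes a specified value is the intersection of two events:

- In each pass, the points in $I$ carry the specified entry state to the specified exit state. This depends only on $\eta_I$.
- The points outside $I$ carry the initial state to the first entry state, and each exit state to the next entry state. This depends only on the points outside $I$.

Given $\xi_I$, the process $\eta_I$ is independent of the points outside $I$. Hence $U^I$ and $V^I$ are independent given $(\xi_I,W_I)$. Moreover, $y^I=\mathbb E[V^I\mid\xi_I,W_I]$ is the mean of $V^I$ conditional on the first event.

Now condition on $\xi$. Reveal the states at the endpoints of the intervals of $\mathcal D_\ell$, in the order in which they are computed. At each stage, the revealed event is a product of events concerning the separate $\eta_I$. So the conditional mean of $\langle U^I,V^I\rangle$ changes only at stages in which $I$ is traversed.

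These conditional means are martingales that start at zero and end at $\langle U^I,y^I\rangle$. No two of them move at the same stage, so they are orthogonal. The event $\mathcal A$ is known at the end. By Cauchy–Schwarz,
$$\Big|\mathbb E\Big[\mathbf 1_{\mathcal A}\sum_{I\in\mathcal D_\ell}\langle U^I,V^I\rangle\Big]\Big|^2\le\sum_{I\in\mathcal D_\ell}\mathbb E\langle U^I,y^I\rangle^2.\tag{5}$$

**Step 4: bounding one interval.** Given $\xi_I$, the $2M$ coordinates of $U^I$ and $V^I$ are independent and centered. A coordinate of $U^I$ vanishes unless $\xi_{I'}$ has a point in that cell. The same holds for $V^I$ and $\eta_I$. We may therefore take $\pi=\min\{1,x\}$ in Lemma 4.

We check exponential moments with the compound Poisson formula. A sum with rate $x$ and jump $J$ has log-moment generating function $a\mapsto x\,\mathbb E[\exp(aJ)-1]$. The jumps of $V^I_j$ are centered and bounded by $\tau$, so
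$$\mathbb E\exp\big(|V_j^I|/(\tau\sqrt{x+1})\big)\le C_0.$$

Put $s_x=\min\{1,\rho\sqrt{x+1}\}$, and note that $|U_j^I|\le\min\{2,|L_j^{I'}|\}$. Given $(\lambda,\xi_I)$, the jumps of $L_j^{I'}$ are bounded by $6\rho$. Their mean is $O(\rho^2)$, because $w$ has $P$-mean zero on the cell. If $s_x<1$, the log-moment generating function at $\pm1/s_x$ is thus at most $Cx\rho^2/s_x^2\le C$. If $s_x=1$, we use $|U_j^I|\le2$. In both cases,
$$\mathbb E\big[\exp(|U_j^I|/s_x)\mid\xi_I\big]\le C_0 .$$

Apply Lemma 4 to the rescaled vectors, conditionally on $\xi_I$. Since $(x+1)\min\{1,x\}\le2x$, we obtain
$$\mathbb E\langle U^I,y^I\rangle^2\lesssim \tau^2xB\min\{1,\rho^2(N+1)\}\log^4n .$$
At each level the values of $x$ sum to $N$. Substituting into (5), adding over the $\ell_0$ levels of (3) and using (4) proves the proposition. ∎

### 4.3 Construction of the hypotheses

For $M\ge n^2$ we have $\nu(M)\ge1$, so the supremum in (2) may be restricted to $M\le n^2$. Changing $M$ by a bounded factor changes both entries of the minimum by a bounded factor. It is therefore enough to treat $M=k^K\le n^2$ with $k$ an integer.

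Let $\varphi\ne0$ be a smooth function supported inside the unit cube, with $|\varphi|\le1$, that changes sign under $x_1\mapsto1-x_1$. Divide $[0,1]^K$ into $M$ equal cubes, and let $\Phi$ be a rescaled copy of $\varphi$ on each. Put $\Delta(\lambda,x)=\lambda_{j(x)}\Phi(x)$, and define
$$m_\lambda=\hat m(1+a\Delta),\qquad g_\lambda(1,\cdot)=\hat g(1,\cdot)+\frac{b\Delta}{1+a\Delta},\qquad g_\lambda(0,\cdot)=\hat g(0,\cdot).\tag{6}$$
Let $\hat P$ and $\theta_0$ be the law and the ATE given by $(\hat m,\hat g)$.

**Lemma 6.** Let $c_1>0$ be a sufficiently small constant. Suppose that $0\le a\le c_1\sqrt{f(M)}$ and $0\le b\le c_1\sqrt{e(M)}$. Then, for every $\lambda$, the following hold.

1. $(m_\lambda,g_\lambda)\in\mathcal F_{e,f}$.
2. The density of the corresponding law with respect to $\hat P$ is $1+\lambda_{j(x)}(as_1+bs_2)$. The functions $s_1,s_2$ do not depend on $\lambda,a,b$, are bounded by $1/c$, and have $\hat P$-mean zero given $X$.
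3. The ATE equals $\theta_0-ab\int\varphi^2/(1-a^2\varphi^2)$.

*Proof.* The functions $\pm\varphi/(1\pm a\varphi)$ have bounded derivatives of every order, uniformly in $a\le1/2$. The two perturbations in (6) therefore have Hölder norms $O(ak^\alpha)$ and $O(bk^\beta)$, which are both $O(c_1)$. Their sup norms are at most $a$ and $2b$. This gives part 1.

Multiplying out the four probabilities of $(D,Y)$ given $X$ gives part 2, with
$$s_1=\Phi(x)\frac{d-\hat m(x)}{1-\hat m(x)},\qquad s_2=\Phi(x)\frac{d\,(y-\hat g(1,x))}{\hat g(1,x)(1-\hat g(1,x))}.$$

For part 3, use the sign symmetry of $\varphi$. The average of $t/(1+at)$ and $-t/(1-at)$ is $-at^2/(1-a^2t^2)$. ∎

### 4.4 Case 1: $f(M)\ge e(M)$

Take $c_1\le c/8$, and set
$$a^2=c_1^2f(M),\qquad b^2=c_1^2\min\Big\{e(M),\ \frac1{BN\min\{1,f(M)(N+1)\}\log^6n}\Big\}.$$
Apply Proposition 5 with $P=\hat P$, $u=as_1$, $v=bs_2$, $\rho=a/c$ and $\tau=b/c$. For small $c_1$, it gives $\mathrm{TV}(\mu_0,\mu_1)\le1/2$.

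By Lemma 6, the ATE equals $\theta_0$ throughout the first mixture. Throughout the second, it is smaller by at least $ab\int\varphi^2$. Le Cam's two-point inequality yields
$$\mathfrak M_{n,p,S}\gtrsim a^2b^2\gtrsim\frac1{\log^6n}\min\Big\{e(M)f(M),\ \frac1{BN}\max\Big\{f(M),\frac1{N+1}\Big\}\Big\}.$$
The second entry of the minimum is of order $\nu(M)$.

### 4.5 Case 2: $f(M)<e(M)$

Exchange the roles of $(a,s_1,f)$ and $(b,s_2,e)$. By Lemma 6, the ATE also equals $\theta_0$ when $a=0$, so the same argument gives the same bound. Taking the supremum over $M$ gives $\mathfrak M_{n,p,S}\gtrsim r/\log^6n$.

Finally, compare $\hat P$ with the law obtained by adding $c_1/\sqrt n$ to $\hat g(1,\cdot)$. This law belongs to the model because $e\ge1/n$. The Kullback–Leibler divergence for $n$ observations is $O(c_1^2)$, and the two ATEs differ by $c_1/\sqrt n$. Hence $\mathfrak M_{n,p,S}\gtrsim1/n$, which completes the proof of Theorem 1. ∎

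## 5 Conclusion

Knowing that the nuisance functions are smooth is not enough to improve on doubly robust learning. With accurate black boxes, a polynomial improvement also needs polynomial memory or polynomially many passes, and (2) gives the rate at which these resources reduce the error. The exact logarithmic factors and the range $B>n^\sigma$ remain open. So does the case in which the data are reshuffled between passes.

## Appendix A. Proof of Lemma 4

Put $y=\mathbb E[V\mid W]$, and define
$$\bar U_j=\mathbb E[U_j\mid U_{<j},W],\qquad \bar V_j=\mathbb E[V_j\mid V_{>j},W].$$

### A.1 Reduction to single coordinates

Let $\Sigma_U$ and $\Sigma_V$ be the covariance matrices given $W$. Conditional independence gives
$$\mathbb E[\langle U,V\rangle^2\mid W]\ge\operatorname{tr}(\Sigma_U\Sigma_V)+\mathbb E[\langle U,y\rangle^2\mid W].\tag{7}$$

Apply Gram–Schmidt to $U$ in increasing order and to $V$ in decreasing order. This gives $\Sigma_U=LL^\top$ and $\Sigma_V=TT^\top$, with $L$ lower triangular and $T$ upper triangular.

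The number $L_{jj}^2$ is the residual variance, given $W$, of the linear regression of $U_j$ on $U_{<j}$. Hence $L_{jj}^2\ge\mathbb E[U_j^2-\bar U_j^2\mid W]$. Likewise, $T_{jj}^2\ge\mathbb E[V_j^2-\bar V_j^2\mid W]$. The matrix $L^\top T$ is triangular with diagonal entries $L_{jj}T_{jj}$, so
$$\operatorname{tr}(\Sigma_U\Sigma_V)=\|L^\top T\|_F^2\ge\sum_jL_{jj}^2T_{jj}^2\ge\sum_j\mathbb E\big[U_j^2V_j^2-U_j^2\bar V_j^2-\bar U_j^2V_j^2\mid W\big].$$

Unconditional independence and centering give $\mathbb E\langle U,V\rangle^2=\sum_j\mathbb E[U_j^2V_j^2]$. Taking expectations in (7), we get
$$\mathbb E\langle U,y\rangle^2\le\sum_j\mathbb E\big[U_j^2\bar V_j^2+\bar U_j^2V_j^2\big].\tag{8}$$

### A.2 Bounding one coordinate

Fix $j$, and let $\mathcal G=\sigma(U_{<j},V_{>j},W)$. Given $\mathcal G$, the variables $U_j$ and $V_j$ are independent. Their conditional laws are those given $(U_{<j},W)$ and $(V_{>j},W)$, respectively.

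Let $d_j$ be the sum of the Kullback–Leibler divergences of these two conditional laws from the unconditional ones. By the chain rule,
$$\sum_j\mathbb Ed_j=I(U;W)+I(V;W)\le2H.\tag{9}$$

Let $a=\mathbb P(U_j\ne0\mid\mathcal G)$ and $b=\mathbb P(V_j\ne0\mid\mathcal G)$, with means $a_0,b_0\le\pi$. Put $\kappa=8\log(2M)$, and define
$$V'=V_j\mathbf 1\{|V_j|\le\kappa\},\qquad \delta=\big|\mathbb E[V'\mid\mathcal G]-\mathbb EV'\big|.$$
The parts of $U_j$ and $V_j$ beyond $\kappa$ have second moments $O(M^{-4})$. Jensen's inequality and the two independence properties give
$$\mathbb E[U_j^2\bar V_j^2]\le\mathbb E\big[U_j^2\mathbf 1\{|U_j|>\kappa\}\big]\,\mathbb EV_j^2+\kappa^2\mathbb E[a\bar V_j^2]\le2\kappa^2\mathbb E[a\delta^2]+CM^{-2}.\tag{10}$$

Pinsker's inequality gives $\delta^2\le2\kappa^2d_j$, and we also have $\delta\le\kappa(b+b_0)$. The standard lower bound on the divergence between Bernoulli laws gives $(a-a_0)^2\le2\max\{a,a_0\}d_j$. In particular, $a>2\pi$ implies $a\le8d_j$. The same two facts hold for $b$.

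With $G=(a-a_0)(b-b_0)$, there are three cases.

- If $a\le2\pi$, then $a\delta^2\le4\kappa^2\pi d_j$.
- If $a>2\pi\ge b$, then $a\delta^2\le72\kappa^2\pi^2d_j$.
- If $a,b>2\pi$, then $a\delta^2\le\frac94\kappa^2ab\le9\kappa^2G_+$.

It remains to bound $\mathbb EG_+$. We have $\mathbb E[ab]=\mathbb P(U_j\ne0,V_j\ne0)=a_0b_0$. Thus $\mathbb EG=0$, and $\mathbb EG_+=\mathbb EG_-$.

Suppose that $a>a_0$ and $b<b_0$. If $a\le2\pi$, then $|G|\le\sqrt{4\pi d_j\cdot2\pi d_j}$. Otherwise, $|G|\le a\pi\le8\pi d_j$. The opposite sign pattern is symmetric, so $G_-\le8\pi d_j$.

Together, these bounds give $\mathbb E[a\delta^2]\lesssim\kappa^2\pi\,\mathbb Ed_j$. The second term of (8) is handled in the same way. By (8)–(10),
$$\mathbb E\langle U,y\rangle^2\lesssim\kappa^4\pi H+1/M\lesssim\kappa^4\pi H.\qquad∎$$

## Appendix B. Proof of Theorem 2

By symmetry between the two arms, it suffices to estimate $\psi=\int g(1,x)\,dx$. Write $g$ and $\hat g$ for $g(1,\cdot)$ and $\hat g(1,\cdot)$. Define
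$$A=\frac1m-\frac1{\hat m},\qquad\Gamma=g-\hat g,\qquad \varepsilon_1=1-\frac D{\hat m(X)},\qquad\varepsilon_2=D(Y-\hat g(X)).$$
Then $\mathbb E[\varepsilon_1\mid X]=mA$ and $\mathbb E[\varepsilon_2\mid X]=m\Gamma$.

The sample average of $\hat g(X)+\varepsilon_2/\hat m(X)$ has variance $O(1/n)$. Its mean is $\psi-\langle A,\Gamma\rangle_m$, where $\langle A,\Gamma\rangle_m=\int mA\Gamma$. We estimate this bias.

### B.1 Expanding the bias

At level $\ell$, divide $[0,1]^K$ into $M_\ell=2^{K\ell}$ equal cubes. Consider the functions that are polynomials of degree at most $\lceil\max\{\alpha,\beta\}\rceil$ on each cube. Let $P_\ell$ be the projection onto this space in $L^2$, and $\Pi_\ell$ the projection for $\langle\cdot,\cdot\rangle_m$. By convention, we set $\Pi_0=0$.

Put $e_\ell=e(M_\ell)$ and $f_\ell=f(M_\ell)$. The $L^2$ constraints and Taylor's theorem give
$$\|A-\Pi_\ell A\|^2\lesssim f_\ell,\qquad\|\Gamma-\Pi_\ell\Gamma\|^2\lesssim e_\ell.\tag{11}$$
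By orthogonality, for every $k$,
$$\langle A,\Gamma\rangle_m=\sum_{\ell<k}\delta_\ell+\varrho_k,\qquad \varrho_k^2\lesssim e_kf_k,\tag{12}$$
where
$$\delta_\ell=\langle(\Pi_{\ell+1}-\Pi_\ell)A,(\Pi_{\ell+1}-\Pi_\ell)\Gamma\rangle_m,\qquad\varrho_k=\langle A-\Pi_kA,\Gamma-\Pi_k\Gamma\rangle_m.$$
Let $L$ be the largest level with $M_L\le n/\log^{C_1}n$, for a sufficiently large constant $C_1\ge4$.

### B.2 Probes

A *probe of length $T$* for a cube $Q$ reads $T$ consecutive observations and returns a number $\zeta_Q$. It ignores observations with $X\notin Q$, and it uses polylogarithmically many bits. We write $\operatorname{av}_Q$ for the average over the cubes of one level.

**Lemma 7.** Suppose that each of the $M$ cubes of a level has a probe of length $T\le n$. Using $p$ passes and $S/\log^3n$ bits, one can estimate $\operatorname{av}_Q\mathbb E\zeta_Q$ without bias and with variance
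$$\lessapprox\frac Tn\Big(\frac1B+\frac1M\Big)\operatorname{av}_Q\mathbb E\zeta_Q^2 .$$

*Proof.* Divide the sample into $\lfloor n/T\rfloor$ blocks of length $T$. In each pass and each block, draw as many independent uniform cubes as memory allows, and run their probes. Return the average of all outputs. Over the $p$ passes, each block is read by $B'$ probes, where $B\lessapprox B'$.

The contribution of one block has variance at most
$$\operatorname{av}_Q\mathbb E\zeta_Q^2/B'+\operatorname{Var}(\operatorname{av}_Q\zeta_Q).$$
To bound the second term, let $h$ and $h'$ be functions of one observation that are supported on different cubes. Their covariance is $-\mathbb Eh\,\mathbb Eh'$, and $\operatorname{Var}h\ge(M-1)(\mathbb Eh)^2$. Their correlation is therefore at most $1/(M-1)$ in absolute value.

The maximal correlation between the two sides of a sequence of i.i.d. pairs equals that of a single pair (Witsenhausen, 1975). So the same bound holds for $\zeta_Q$ and $\zeta_{Q'}$. It follows that $\operatorname{Var}(\operatorname{av}_Q\zeta_Q)\le2\operatorname{av}_Q\mathbb E\zeta_Q^2/M$. The blocks are independent, which completes the proof. ∎

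We use $O(\log^2n)$ families of probes, so all of them can run in parallel. Their errors are combined by the triangle inequality in $L^2$.

A *batch of size $t$* consists of $tM_\ell$ consecutive observations. It gives an unbiased estimate of $\mathbb E_Qh:=\mathbb E[h(Z)\mid X\in Q]$, with variance at most $\mathbb E_Qh^2/t$. The estimate is the sum of $h(Z)\mathbf 1\{X\in Q\}$ over the batch, divided by $t$.

Fix a large constant $t_0$. Call a bounded quantity of fixed dimension *regular* if the following holds for every integer $t\in[t_0,n]$. Some polynomial in the estimates from $O(\log n)$ batches of size $t$ estimates it with bias $O(n^{-10})$ and variance $O(1/t)$.

For bounded $h$, the quantity $\mathbb E_Qh$ is regular. Sums and products of regular quantities are regular, by using disjoint batches. The next lemma uses the stochastic Neumann series, as in Agarwal et al. (2017).

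**Lemma 8.** Let $h$ be bounded, and let $G=\mathbb E_Qh$ be a symmetric matrix with spectrum in $[c/4,2]$. Then $G^{-1}$ is regular.

*Proof.* Let $\hat G_1,\hat G_2,\dots$ come from disjoint batches, and use the estimate
$$\frac12\sum_{0\le k\le C\log n}\ \prod_{i=1}^k(\mathrm{Id}-\hat G_i/2).$$
Since $\|\mathrm{Id}-G/2\|_{\rm op}\le1-c/8$, the bias is $O(n^{-10})$ for large $C$. For $t\ge t_0$, each factor has root mean square operator norm at most $1-c/16$. By telescoping and independence, the $k$-th product differs from its mean by $O(k(1-c/16)^{k-1}t^{-1/2})$ in $L^2$. These bounds sum to $O(t^{-1/2})$. ∎

**Precision.** The probes below store at most one observation and polylogarithmically many running sums, each bounded by a power of $n$. Their estimates are polynomials of polylogarithmic degree and size in these quantities. Polylogarithmically many binary digits therefore reproduce each estimate to within $n^{-10}$. We include this rounding in the stated errors. A stored covariate is rounded within its finest dyadic cube, on which all the kernels below are polynomial.

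### B.3 Levels below $L$

**Lemma 9.** For $\ell<L$, the increment $\delta_\ell$ can be estimated with mean squared error $\lessapprox\nu(M_\ell)+1/n$, using $O(\log n)$ families of probes.

*Proof.* Fix a cube $Q$ of level $\ell$. Let $\phi$ be a basis of the level-$(\ell+1)$ piecewise polynomials on $Q$, orthonormal for the uniform law on $Q$. Choose it so that its first elements span the polynomials on $Q$.

Put $G=\mathbb E_Q[D\phi\phi^\top]$. Let $H$ be the inverse of its leading block, padded with zeros, and take $H=0$ if $\ell=0$. Define
$$a_Q=(G^{-1}-H)\,\mathbb E_Q[\varepsilon_1\phi],\qquad b_Q=G(G^{-1}-H)\,\mathbb E_Q[\varepsilon_2\phi],\qquad s_Q^2=|a_Q|^2+|b_Q|^2.$$
The vectors $a_Q$ and $G^{-1}b_Q$ are the coefficients on $Q$ of $(\Pi_{\ell+1}-\Pi_\ell)A$ and $(\Pi_{\ell+1}-\Pi_\ell)\Gamma$. Hence, using (11),
$$\delta_\ell=\operatorname{av}_Qa_Q^\top b_Q,\qquad\operatorname{av}_Qs_Q^2\lesssim e_\ell+f_\ell .$$

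By Lemma 8, the pair $(a_Q,b_Q)$ is regular. With batches of size $t$, it can thus be estimated with root mean square error at most $C_2/\sqrt t$, where $C_2\ge1$. Compare the norm of the estimate with $3C_2/\sqrt t$, and take a majority over $O(\log n)$ repetitions. With error probability at most $n^{-10}$, this test answers "small" if $s_Q\le C_2/\sqrt t$ and "large" if $s_Q>5C_2/\sqrt t$.

Let $t_i=2^it_0$, and let $i_*$ be the largest $i$ with $t_iM_\ell\log^3n\le n$. Consider independent tests at sizes $t_0,t_1,\dots,t_{i_*}$. Let $\iota$ be the first index at which the answer is "large", with $\iota=i_*$ if there is none.

Probe $i$ runs the tests up to index $i$ and returns
$$\zeta_{Q,i}=\mathbf 1\{\iota=i\}\ \hat a_Q^\top\hat b_Q,$$
where the two estimates use fresh, disjoint batches of size $t_i$. Its length is $O(t_iM_\ell\log^2n)$, which is at most $n$. We have
$$\sum_{i\le i_*}\mathbb E\zeta_{Q,i}=a_Q^\top b_Q+O(n^{-10}),\qquad \mathbb E\zeta_{Q,i}^2\lesssim\mathbb P(\iota=i)\,(s_Q^2+1/t_i)^2.$$

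We claim that
$$t_i\,\mathbb E\zeta_{Q,i}^2\lesssim s_Q^2+1/t_{i_*}.\tag{13}$$
This is immediate if $\mathbb P(\iota=i)\le n^{-10}$. Otherwise, the guarantees of the tests imply two facts.

- Either $i=0$ or $s_Q\le5C_2/\sqrt{t_{i-1}}$. In both cases $s_Q^2\lesssim1/t_i$, so the left side of (13) is $O(1/t_i)$.
- Either $i=i_*$ or $s_Q>C_2/\sqrt{t_i}$. In both cases $1/t_i\le s_Q^2+1/t_{i_*}$.

This proves (13). Now apply Lemma 7 for each $i$, and add the estimates. Since $1/t_{i_*}\lessapprox M_\ell/n$, the mean squared error is
$$\lessapprox\frac1n\Big(\frac{M_\ell}B+1\Big)\Big(e_\ell+f_\ell+\frac{M_\ell}n\Big)\lesssim\nu(M_\ell)+\frac1n.\qquad∎$$

### B.4 Levels beyond $L$

Beyond level $L$, a cube has too few observations for Lemma 8. We instead expand $1/m$ and truncate the series to a hyperbolic cross, in the spirit of Robins et al. (2017).

**Lemma 10.** For an integer $1\le q\le\gamma L$, the remainder $\varrho_L$ can be estimated by one family of probes with mean squared error
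$$\lessapprox e_{L+q}f_{L+q}+\frac{M_{L+q}}{nB}+\frac1n .$$

*Proof.* Put $h=2^{-L}$, and define
$$u=m(A-\Pi_LA),\qquad v=m(\Gamma-\Pi_L\Gamma),\qquad \bar m=P_Lm.$$
Then $\varrho_L=\int uv/m$. Let $\Delta_0=P_L$, and let $\Delta_i=P_{L+i}-P_{L+i-1}$ for $i\ge1$. Taylor's theorem gives $\|m-\bar m\|_\infty\lesssim h^\alpha$, and $\|\Delta_im\|_\infty\lesssim h^\alpha2^{-\alpha i}$ for $i\ge1$. In particular, $c/4\le\bar m\le2$.

**Approximation.** We first show that
$$\|(1-P_{L+q})(u/\bar m)\|^2\lesssim f_{L+q},\qquad\|(1-P_{L+i})v\|^2\lesssim e_{L+i}\quad(0\le i\le q).\tag{14}$$
The bounds by $f$ and $e$ follow from (11).

For the smoothness bounds, rescale a level-$L$ cube to unit size. In these coordinates, $A-\Pi_LA$ has $C^\alpha$ norm $O(h^\alpha)$, and $\Gamma-\Pi_L\Gamma$ has $C^\beta$ norm $O(h^\beta)$. This holds because $\Pi_L$ reproduces Taylor polynomials and is bounded in the sup norm. Also, $m$ has bounded $C^\alpha$ norm, while $\bar m$ and $1/\bar m$ have bounded derivatives of every order. The first bound in (14) follows.

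The same reasoning applies to the part $\bar m(\Gamma-\Pi_L\Gamma)$ of $v$. The remaining part has sup norm $O(h^{\alpha+\beta})$. Since $\beta q\le\alpha L$, this is $O(h^\beta2^{-\beta q})$, which proves (14).

**Truncation.** Let $J=\lceil2K/\alpha\rceil$, so that $h^{\alpha J}\le1/n$. Uniformly in $x$,
$$\frac vm=\sum_{j=0}^J\frac{(-1)^jv\,(m-\bar m)^j}{\bar m^{j+1}}+O(1/n).$$
We approximate this sum by
$$\Psi=\sum_{j=0}^J\frac{(-1)^j}{\bar m^{j+1}}\sum_{\substack{i_0\ge0,\ i_1,\dots,i_j\ge1\\ i_0+\dots+i_j\le q}}\Delta_{i_0}v\prod_{k=1}^j\Delta_{i_k}m .$$

For $j=0$, the omitted part contributes $\int(u/\bar m)(1-P_{L+q})v$ to $\varrho_L$. By orthogonality and (14), this is $O(\sqrt{e_{L+q}f_{L+q}})$.

For $j\ge1$, the omitted part of $v(m-\bar m)^j$ is
$$(m-\bar m)^j(1-P_{L+q})v+\sum_{i_0\le q}\Delta_{i_0}v\sum_{i_1+\dots+i_j>q-i_0}\ \prod_{k=1}^j\Delta_{i_k}m .$$
The inner sum has sup norm $\lessapprox h^\alpha2^{-\alpha(q-i_0)}$. By (11) and (14),
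$$\|\Delta_{i_0}v\|\lesssim2^{\beta(q-i_0)}\sqrt{e_{L+q}},\qquad\|u\|\lesssim2^{\alpha q}\sqrt{f_{L+q}}.$$
By Cauchy–Schwarz, the contribution to $\varrho_L$ is $\lessapprox h^\alpha2^{\max\{\alpha,\beta\}q}\sqrt{e_{L+q}f_{L+q}}$. The prefactor is at most one, because $q\le\gamma L$. Therefore
$$\Big|\varrho_L-\int u\Psi\Big|\lessapprox\sqrt{e_{L+q}f_{L+q}}+1/n.\tag{15}$$

**The probe.** Fix a level-$L$ cube $Q$ and a point $x\in Q$. Let $k_i$ be the kernel of $\Delta_i$ with respect to the uniform law on $Q$. It is a projection kernel, so $\mathbb E_Qk_i(x,X)^2=k_i(x,x)\lesssim2^{Ki}$.

Write $\Pi_L\Gamma=z_Q^\top\phi$ on $Q$, where $\phi$ is now an orthonormal polynomial basis. Then
$$\Delta_im(x)=\mathbb E_Q[k_i(x,X)D],\qquad\Delta_iv(x)=\mathbb E_Q[k_i(x,X)\varepsilon_2]-z_Q^\top\mathbb E_Q[k_i(x,X)D\phi(X)].$$
By Lemma 8, the quantities $z_Q$, $1/\bar m(x)$ and $\Pi_LA(x)$ are regular, uniformly in $x$.

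Estimate each factor of each term of $\Psi(x)$ from its own batches of size $t_0$. By independence, each term has second moment $O(2^{K(i_0+\dots+i_j)})=O(2^{Kq})$. There are $O(\log^{J+1}n)$ terms. The resulting estimate $\hat\Psi(x)$ thus has second moment $\lessapprox2^{Kq}$ and bias $O(1/n)$.

The probe first reads $M_L$ observations and stores the first one, $(X,D,Y)$, that falls in $Q$. Such an observation exists with a known probability $\pi_0\ge1/2$. If there is none, the probe returns zero. Otherwise it uses fresh batches to return
$$\zeta_Q=\pi_0^{-1}\Big(\varepsilon_1-D\,\widehat{\Pi_LA}(X)\Big)\hat\Psi(X).$$
Since $\mathbb E[\varepsilon_1-D\,\Pi_LA(X)\mid X]=u(X)$, we have
$$\operatorname{av}_Q\mathbb E\zeta_Q=\int u\Psi+O(1/n),\qquad\mathbb E\zeta_Q^2\lessapprox2^{Kq}.$$

The length of the probe is $O(M_L\log^{J+2}n)$, which is at most $n$ by the choice of $C_1$. Since $B\le n\lessapprox M_L$, Lemma 7 gives variance $\lessapprox M_{L+q}/(nB)$. Together with (15), this proves the lemma. ∎

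### B.5 Completing the proof

Let $\bar L=L+\lfloor\gamma L\rfloor$. Let $k$ be the first level $\ell\le\bar L$ with $e_\ell f_\ell\le\nu(M_\ell)$, and take $k=\bar L$ if there is none. By (2), we have $\nu(M_\ell)\le r$ for every $\ell<k$.

We also have $e_kf_k\lessapprox r$. This is immediate if $e_kf_k\le\nu(M_k)$. Otherwise $k=\bar L$, and $M_k$ is within a polylogarithmic factor of $\bar M=n^{1+\gamma}$. The assumption $B\le n^\sigma$ gives
$$e(\bar M)f(\bar M)\le n^{-2(1+\gamma)(\alpha+\beta)/K}\le n^\gamma/B\le\nu(\bar M).$$
Hence $e_kf_k\lessapprox e(\bar M)f(\bar M)\le r$.

If $k\le L$, estimate $\delta_0,\dots,\delta_{k-1}$ by Lemma 9, and drop $\varrho_k$ from (12).

If $k>L$, estimate $\delta_0,\dots,\delta_{L-1}$ by Lemma 9, and estimate $\varrho_L$ by Lemma 10 with $q=k-L$. In this case $n\lessapprox M_{k-1}$, so $M_k/(nB)\lessapprox\nu(M_{k-1})\le r$.

In both cases, the bias $\langle A,\Gamma\rangle_m$ is estimated with mean squared error $\lessapprox r+1/n$. Adding this estimate to the doubly robust average, and doing the same for the control arm, proves Theorem 2. ∎
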